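\documentclass[12pt,draftcls,onecolumn]{IEEEtran}
\usepackage[cmex10]{amsmath}
\usepackage{amssymb,amsfonts}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\newcommand{\bp}{\mathbf{p}}
\newcommand{\bq}{\mathbf{q}}


\begin{document}

\title{Short Proofs for the Random Access Game in Rayleigh Fading Channels with Capture}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A slotted ALOHA game, in which each node seeks the smallest transmission probability that meets its throughput demand, is considered over independent and identically distributed Rayleigh fading channels with capture. Short, self-contained proofs are given for three theorems of Hsu and Su. One states that, under perfect power capture without channel state information (CSI), a Nash equilibrium exists if and only if the demands sum to at most one, and that it is then unique. We prove this by one comparison of integrals and one maximization of a linear function. The other two are Braess-like paradoxes for nodes with a common transmission probability: threshold transmission with perfect CSI yields no more throughput than transmission without CSI. This holds under power capture. It also holds under signal to interference plus noise ratio (SINR) capture with capture ratio larger than one, provided that there is no noise, or that there are at least two nodes and the noise is below an explicit bound depending on the transmission probability. Both paradoxes follow from one coupling, in which CSI simply adds the threshold to the received power of every transmitting node.
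\end{abstract}

\begin{IEEEkeywords}
Slotted ALOHA, capture, Nash equilibrium, Braess paradox, coupling.
\end{IEEEkeywords}

\section{Introduction}\label{Section_Introduction}

In an ALOHA network \cite{Abramson70} the nodes decide for themselves when to transmit, which makes the network a natural subject for game theory. Jin and Kesidis \cite{JinKesidis02} studied heterogeneous users who adjust their transmission probabilities to reach target throughputs on a collision channel. Menache and Shimkin \cite{MS_JSAC08} added fading and channel state information (CSI), and found two Nash equilibrium points for demands inside the feasible region. For multipacket reception, they showed in \cite{MS_INFOCOM08} that one equilibrium is best for all users. A least equilibrium was obtained by monotone iteration in \cite{Lyu13} for networks with spatial reuse.

Hsu and Su \cite{HsuSu} analyzed this game in independent and identically distributed (i.i.d.) Rayleigh fading, under power capture and under signal to interference plus noise ratio (SINR) capture. Their central finding is that CSI can lower the throughput of homogeneous nodes \cite[Theorems 2 and 4]{HsuSu}, an effect reminiscent of the Braess paradox \cite{Braess68}. They prove it by computing the throughputs with and without CSI in closed form and comparing the expressions through convexity.

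The longest proof in \cite{HsuSu} concerns perfect power capture without CSI. It shows that every demand vector with sum at most one has exactly one equilibrium \cite[Theorem 3]{HsuSu}. That proof, for which the help of F.~Nazarov is acknowledged, introduces a potential function and establishes its strict concavity in logarithmic coordinates by a Hessian computation, the Cauchy--Schwarz inequality and integration by parts. It then locates the maximum and treats the boundary by a separate argument.

In this paper, we reprove these three theorems directly from the model, using no result of \cite{HsuSu} or of any other paper.\footnote{The remaining theorem of \cite{HsuSu}, its Theorem 1, counts the equilibria under SINR capture. Its proof is referred there to \cite{MS_JSAC08}, and we do not discuss it.} The equilibrium theorem takes two short paragraphs. They need no potential function, derivative or fixed point theorem, and they apply without change when the demands sum to exactly one. For the paradoxes, we realize the systems with and without CSI on one probability space, with the same transmitting nodes. Under power capture, and under noiseless SINR capture with capture ratio larger than one, every packet of a homogeneous network that is received with CSI is then also received without it. No throughput has to be computed. The comparison also gives an explicit admissible noise level for SINR capture, where the proof in \cite{HsuSu} treats only the limit of vanishing noise.

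The devices we use are classical. Comparing two solutions at the coordinate where their ratio is largest is the argument of Yates \cite{Yates95} for uniqueness in power control. Monotone comparisons of this kind are also used to invert discrete choice models \cite{Berry94,BGH13}, and \emph{Lemma~\ref{lem_coupling}} shows that perfect power capture is such a model. Our existence proof is an instance of Perron's method of maximal subsolutions, and is close in spirit to \cite{MS_INFOCOM08,Lyu13}. The integral (\ref{eq_integral}) is implicit in the potential function of \cite{HsuSu}, and is familiar from actuarial multiple decrement tables and from equal division problems (see, e.g., \cite[Proposition 2.4]{Abraham26}). The coupling rests on the memoryless property of the exponential distribution. Our contribution is to show that these devices suffice for the three theorems.

Section~\ref{Section_Problem} describes the game and the coupling. SINR capture is treated in Section~\ref{Section_SINR}, and power capture in Section~\ref{Section_Power}. Section~\ref{Section_Conclusion} concludes.

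\section{Problem Formulation}\label{Section_Problem}

We adopt the model of \cite{HsuSu}. There are $n$ backlogged nodes, which send packets to a base station in synchronized slots, all with power $P_T$. The power gains of their channels in a slot are i.i.d. exponential random variables with mean one. The noise power is $N_0$, and we write $\nu=N_0/P_T$. The \emph{throughput} of a node is the probability that, in a given slot, it transmits and its packet is received.

\subsection{Two Capture Models}

Let $y_j$ be the received power of node $j$ divided by $P_T$. It equals the power gain if node $j$ transmits, and zero otherwise.
\begin{enumerate}
\item Under \emph{SINR capture} with capture ratio $b$, node $i$ succeeds if
\begin{align}\label{eq_SINR}
y_i>b\sum_{j\ne i}y_j+b\nu .
\end{align}
\item Under \emph{power capture} with parameter $0\le\Delta<\infty$, node $i$ succeeds if
\begin{align}\label{eq_power}
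y_i>0\quad\text{and}\quad y_i>(1+\Delta)y_j\ \text{ for all } j\ne i .
\end{align}
The case $\Delta=0$ is called \emph{perfect} power capture. The case $\Delta=\infty$ denotes the collision channel, on which a node succeeds exactly when it transmits alone.
\end{enumerate}

\subsection{Transmission Strategies}

Let $\bp=(p_1,\ldots,p_n)\in[0,1]^n$ be the vector of transmission probabilities. Without CSI, node $j$ transmits with probability $p_j$, independently of the channels and of the other nodes. With perfect CSI, it transmits when its own power gain exceeds the threshold $T_j=-\ln p_j$, where $T_j=\infty$ if $p_j=0$. The throughput of node $i$ is denoted by $r_i(\bp)$ without CSI and by $\tilde r_i(\bp)$ with perfect CSI. For \emph{homogeneous} nodes, that is, for $\bp=(p,\ldots,p)$, we write $T$, $r(p)$ and $\tilde r(p)$.

The following lemma builds both systems from the same random variables.

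\begin{lemma}\label{lem_coupling}
Let $X_1,\ldots,X_n$ be i.i.d. exponential with mean one, and let $A=\{j:X_j>T_j\}$. For $j\notin A$ put $Y_j=\tilde Y_j=0$, and for $j\in A$ put
\begin{align}\label{eq_coupling}
Y_j=X_j-T_j,\qquad \tilde Y_j=X_j=Y_j+T_j .
\end{align}
Then $(Y_j)$ is distributed as the vector of normalized received powers without CSI, and $(\tilde Y_j)$ as that with perfect CSI. In both systems $A$ is the set of transmitting nodes.
\end{lemma}
\begin{IEEEproof}
The claim for $(\tilde Y_j)$ is the definition of the threshold strategy. The $Y_j$ are independent, and
\begin{align}\label{eq_tail}
\Pr[Y_j>y]=\Pr[X_j>T_j+y]=p_je^{-y},\qquad y\ge0 .
\end{align}
Thus $Y_j$ is zero with probability $1-p_j$, and is otherwise exponential with mean one.
\end{IEEEproof}

\subsection{Nash Equilibria}

\begin{definition}
Given demands $\rho_1,\ldots,\rho_n\ge0$, the vector $\bp$ is a \emph{Nash equilibrium point} if, for every $i$ and with the other coordinates fixed, $p_i$ is the smallest probability that gives node $i$ a throughput of at least $\rho_i$.
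\end{definition}

Without CSI, and for finite $b$ or $\Delta$, the throughput $r_i(\bp)$ is $p_i$ times a conditional success probability that is positive and does not depend on $p_i$. Hence $\bp$ is a Nash equilibrium point without CSI if and only if
\begin{align}\label{eq_NE}
r_i(\bp)=\rho_i,\qquad i=1,\ldots,n .
\end{align}

\section{SINR Capture Model}\label{Section_SINR}

The next theorem is \cite[Theorem 2]{HsuSu}, with the requirement of sufficiently small noise made explicit.

\begin{theorem}\label{thm_SINR}
Consider homogeneous nodes under SINR capture with $1<b<\infty$. If $p\in\{0,1\}$, then $\tilde r(p)=r(p)$. If $0<p<1$, then $\tilde r(p)\le r(p)$ whenever
\begin{align}\label{eq_noise}
e^{b\nu}-1\le\frac{(n-1)\,p\,(1-p^{b-1})}{(b+1)(1-p)} .
\end{align}
In particular, $\tilde r(p)\le r(p)$ always holds for $\nu=0$, and for each $n\ge2$ and each $p$ it holds for all sufficiently small $\nu$.
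\end{theorem}
\begin{IEEEproof}
If $p\in\{0,1\}$, the two systems in \emph{Lemma~\ref{lem_coupling}} coincide. Let $0<p<1$, and suppose that node $i$ transmits together with $k$ other nodes. By (\ref{eq_SINR}) and (\ref{eq_coupling}), it succeeds with CSI if and only if
\begin{align}\label{eq_shift}
Y_i>b\sum_{j\ne i}Y_j+b\nu+(kb-1)T ,
\end{align}
and it succeeds without CSI if and only if (\ref{eq_shift}) holds with the last term deleted. That term is positive for $k\ge1$, so CSI can help only when $k=0$. If $\nu=0$, a lone transmitter succeeds in both systems, and the proof is finished.

For $\nu>0$, we weigh the gain at $k=0$ against the loss at $k=1$. The case $k=0$ has probability $p(1-p)^{n-1}$. In it, CSI raises the success probability from $e^{-b\nu}$ to at most $1$. The case $k=1$ has probability $(n-1)p^2(1-p)^{n-2}$. In it, the two nonzero powers $Y_i,Y_j$ are i.i.d. exponential, so $Y_i>bY_j+s$ has probability $e^{-s}/(b+1)$ for $s\ge0$. By (\ref{eq_shift}), CSI lowers the success probability from $e^{-b\nu}/(b+1)$ to $p^{b-1}e^{-b\nu}/(b+1)$. Therefore
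\begin{align*}
r(p)-\tilde r(p)\ge(n-1)p^2(1-p)^{n-2}\,\frac{e^{-b\nu}(1-p^{b-1})}{b+1}-p(1-p)^{n-1}(1-e^{-b\nu}),
\end{align*}
and the right-hand side is nonnegative exactly when (\ref{eq_noise}) holds.
\end{IEEEproof}

\emph{Discussion}:
\begin{enumerate}
\item The statement in \cite{HsuSu} does not say on what the admissible noise level depends. It must depend on $p$. Indeed, fix $\nu>0$. We always have $r(p)\le pe^{-b\nu}$. If $p\le e^{-b\nu}$, a lone transmitter with CSI always succeeds, so $\tilde r(p)\ge p(1-p)^{n-1}$. Hence $\tilde r(p)>r(p)$ for all small $p>0$, in line with the numerical observation in \cite[Fig.~2]{HsuSu}.
\item The condition $n\ge2$ is also necessary when $\nu>0$. A single node with $0<p<1$ has $r(p)=pe^{-b\nu}<\min\{p,e^{-b\nu}\}=\tilde r(p)$.
\end{enumerate}

\section{Power Capture Model}\label{Section_Power}

\subsection{Equilibrium point analysis for perfect power capture}

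Let $\Delta=0$, and suppose that no CSI is available. Node $i$ succeeds when $Y_i$ is positive and larger than every other $Y_j$. Integrating over the value $y$ of $Y_i$ with (\ref{eq_tail}), and putting $x=e^{-y}$, we get
\begin{align}\label{eq_integral}
r_i(\bp)=p_i\int_0^1\prod_{j\ne i}(1-p_jx)\,dx .
\end{align}
Thus $r_i$ is continuous, is nonincreasing in $p_j$ for $j\ne i$, and vanishes exactly when $p_i=0$. Ties between positive powers have probability zero, so exactly one packet is received whenever some node transmits. This gives
\begin{align}\label{eq_sum}
\sum_{i=1}^n r_i(\bp)=1-\prod_{i=1}^n(1-p_i).
\end{align}
We can now prove \cite[Theorem 3]{HsuSu}.

\begin{theorem}\label{thm_NE}
Under perfect power capture without CSI, the demands $\rho_1,\ldots,\rho_n\ge0$ have a Nash equilibrium point if and only if $\sum_i\rho_i\le1$, and this point is unique.
\end{theorem}
\begin{IEEEproof}
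By (\ref{eq_NE}) and (\ref{eq_sum}), the condition $\sum_i\rho_i\le1$ is necessary. Assume that it holds.

\emph{Existence.} The set of $\bp\in[0,1]^n$ with $r_j(\bp)\le\rho_j$ for all $j$ is compact and contains $\mathbf 0$. Choose $\bp$ in this set with $\sum_jp_j$ maximal. If $r_i(\bp)<\rho_i$ for some $i$, then $\sum_jr_j(\bp)<1$, so $p_i<1$ by (\ref{eq_sum}). A small increase of $p_i$ keeps $r_i$ below $\rho_i$ and raises no other $r_j$, contradicting maximality. Hence $\bp$ solves (\ref{eq_NE}).

\emph{Uniqueness.} Let $\bp\ne\bq$ both solve (\ref{eq_NE}). They have the same zero coordinates, namely those with $\rho_j=0$. Among the other coordinates, let $i$ maximize $q_i/p_i$. After exchanging $\bp$ and $\bq$ if necessary, this maximum exceeds one. Then $q_i>p_i$, and $q_j/q_i\le p_j/p_i$ for all $j$. Rescaling the variable in (\ref{eq_integral}) gives
\begin{align*}
r_i(\bp)=\int_0^{p_i}\prod_{j\ne i}\Big(1-\frac{p_j}{p_i}\,u\Big)du
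<\int_0^{q_i}\prod_{j\ne i}\Big(1-\frac{q_j}{q_i}\,u\Big)du=r_i(\bq),
\end{align*}
because all factors are positive inside their ranges of integration, and the second integral has factors at least as large and a strictly longer range. This contradicts $r_i(\bp)=\rho_i=r_i(\bq)$.
\end{IEEEproof}

\subsection{Braess-like paradox for power capture}

The next theorem contains \cite[Theorem 4]{HsuSu}, which is its homogeneous case.

\begin{theorem}\label{thm_power}
Under power capture with $0\le\Delta<\infty$, we have $\tilde r_i(\bp)\le r_i(\bp)$ for every node $i$ such that $p_i\ge p_j^{1+\Delta}$ for all $j\ne i$. For $\Delta=\infty$, we have $\tilde r_i(\bp)=r_i(\bp)$ for all $i$ and $\bp$. In particular, homogeneous nodes satisfy $\tilde r(p)\le r(p)$ for all $p$ and $\Delta$.
\end{theorem}
\begin{IEEEproof}
We use \emph{Lemma~\ref{lem_coupling}}. For $\Delta=\infty$, success means $A=\{i\}$ in both systems. For finite $\Delta$, the hypothesis says that $T_i\le(1+\Delta)T_j$. If node $i$ succeeds with CSI, then $Y_i>0$, and every other $j\in A$ satisfies
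\begin{align*}
Y_i+T_i>(1+\Delta)(Y_j+T_j),\qquad\text{hence}\qquad Y_i>(1+\Delta)Y_j .
\end{align*}
The last inequality also holds for $j\notin A$, where $Y_j=0$. So node $i$ succeeds without CSI.
\end{IEEEproof}

Finally, we express both paradoxes in terms of the power spent at equilibrium.

\begin{corollary}
Let all nodes have the demand $\rho$, and let $(\tilde p,\ldots,\tilde p)$ be a Nash equilibrium point with perfect CSI. Assume either power capture, or SINR capture with $1<b<\infty$, $0<\tilde p<1$ and (\ref{eq_noise}) satisfied at $\tilde p$. Then the game without CSI has a Nash equilibrium point $(p,\ldots,p)$ with $p\le\tilde p$.
\end{corollary}
\begin{IEEEproof}
For $\Delta=\infty$ the two games coincide. Otherwise, \emph{Theorem~\ref{thm_SINR}} or \emph{Theorem~\ref{thm_power}} gives $r(0)=0\le\rho\le\tilde r(\tilde p)\le r(\tilde p)$. Conditioning on the set of transmitting nodes shows that $r$ is a polynomial in $p$. Hence $r(p)=\rho$ for some $p\in[0,\tilde p]$, and (\ref{eq_NE}) applies.
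\end{IEEEproof}

\section{Conclusion}\label{Section_Conclusion}

We gave elementary proofs of three theorems of Hsu and Su on the random access game in i.i.d. Rayleigh fading. Under perfect power capture without CSI, an equilibrium exists for demands summing to at most one because a node short of its demand can always transmit more often, as long as no node exceeds its own. It is unique because, between two distinct solutions, the node whose probability grows by the largest factor would gain throughput. The Braess-like paradoxes for homogeneous nodes have a common cause: CSI adds the same constant to the received power of all transmitting nodes, which brings their ratios closer to one. Under power capture this never helps. Under SINR capture with capture ratio larger than one, it helps only a lone transmitter against noise, and this gain is offset by the loss whenever (\ref{eq_noise}) holds.

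\end{document}
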